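# Counting Dirac measures in discretized parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herberg, Hinze and Schumacher introduced a variational discretization for heat equation control by space-time measures, whose controls consist of Dirac measures at grid points. We ask how many Dirac measures it spends on one point source. Take a source at a grid point in the middle of an interval, $L^2$ tracking, and any fixed penalty parameter with nonzero optimal control. We prove that the number is of exact order $\sqrt\tau/h$ on all sufficiently fine uniform grids with mesh size $h$ and time step $h^2/2\le\tau\le h$. On the same grids, the discontinuous Galerkin discretization returns exactly one nonzero coefficient. For the same source and every tracking exponent $q\in(1,2]$, no coefficient of the variational solution keeps more than half of the mass in the limit $\tau\to0$, $h^2/\tau\to0$. A similar bound holds for arbitrary desired states in dimension $d\ge3$, if $d/(d-1)<q<1+2/d$ and the meshes are quasi-uniform with $\tau$ comparable to $h$.

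## 1 Introduction

This paper concerns the control problem

$$
\min_{u\in\mathcal M(\bar Q_c)}J(u):=\tfrac1q\|y-y_{\rm d}\|_{L^q(Q)}^q+\alpha\|u\|_{\mathcal M},\tag{$P$}
$$

in which the state $y$ is the very weak solution of

$$
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0.\tag{1}
$$

The domain $\Omega\subset\mathbb R^d$ is bounded and of class $C^{1,1}$, and $Q_c=\Omega_c\times I_c\subset\subset Q$ is an open cylinder. We assume $\alpha>0$, $q\in(1,2]$ and $q<1+2/d$. Then $(P)$ has a unique solution $\bar u$ [2, 8]. The state generated by the Dirac measure $\delta_z$ is denoted by $G_z$.

Two discretizations of $(P)$ are compared in [8]. The discontinuous Galerkin problem $(P_{\rm DG})$ of Casas and Kunisch [2] has controls that are Dirac measures in space and piecewise constant in time. The variational discrete problem $(P_\sigma)$, $\sigma=(\tau,h)$, of Herberg, Hinze and Schumacher [8] has exactly one solution $\bar u_\sigma$ composed of Dirac measures at space-time nodes. This structure is called maximal discrete sparsity there. It is illustrated by a point source in the middle of $\Omega=(0,1)$, which is recovered as one Dirac measure on a coarse grid with $\tau=h/2$.

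The structure does not tell us how many nodes are used, nor whether the single Dirac measure survives refinement. We answer both questions for this source with $q=2$, and the second for all $q\in(1,2]$. Except in Theorem 3, we take $\Omega=(0,1)$ and uniform grids for which $\bar Q_c$ is a union of cells. We fix a point $z_*=(\frac12,t_*)\in Q_c$ and put

$$
G:=G_{z_*},\qquad \bar\alpha:=\|G\|_{L^q(Q)}^q .
$$

For $y_{\rm d}=G$, the control $\bar u$ is a positive multiple of $\delta_{z_*}$ if $\alpha<\bar\alpha$ and vanishes otherwise (Lemma 4). The main theorem is the following.

**Theorem 1.** *Let $\Omega=(0,1)$, $q=2$, $y_{\rm d}=G$ and $0<\alpha<\bar\alpha$. There are $C,h_0>0$ such that the following holds on every uniform grid with node $z_*$, $h\le h_0$ and $h^2/2\le\tau\le h$.*

*(i) The solution of $(P_{\rm DG})$ has exactly one nonzero coefficient. Its support is $\{\frac12\}\times[t_*,t_*+\tau]$.*

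*(ii) The control $\bar u_\sigma$ is nonnegative, is supported in $\{|x-\frac12|\le C\sqrt\tau,\ |t-t_*|\le C\tau\}$, and satisfies*

$$
C^{-1}\frac{\sqrt\tau}{h}\le\#\operatorname{supp}\bar u_\sigma\le C\frac{\sqrt\tau}{h}.
$$

*The lower bound holds for every solution of $(P_\sigma)$, including those not supported on nodes.*

For $\tau=h/2$, the variational discretization therefore needs on the order of $h^{-1/2}$ coefficients where the discontinuous Galerkin method needs one. Some splitting also occurs for other exponents and sources.

**Theorem 2.** *Let $\Omega=(0,1)$, $q\in(1,2]$, $\alpha>0$, and let $y_{\rm d}$ be a finite linear combination of functions $G_z$, $z\in Q$. There are $C,\tau_0>0$ such that the following holds on every uniform grid with $\tau\le\tau_0$ for which $\bar u_\sigma$ has no mass on $\partial\Omega_c\times\bar I_c$.*

*(i) Every node $z$ satisfies $|\bar u_\sigma(\{z\})|\le\frac12\|\bar u_\sigma\|_{\mathcal M}+C(h^2/\tau+\tau)^{1/4}$.*

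*(ii) If $\tau\le h$ and $\bar u_\sigma$ is carried by one time level, then $\#\operatorname{supp}\bar u_\sigma\ge C^{-1}\|\bar u_\sigma\|_{\mathcal M}^2\sqrt\tau/h$.*

*For $y_{\rm d}=G$ and $\alpha<\bar\alpha$, the hypothesis on $\partial\Omega_c$ holds on all sufficiently fine grids with node $z_*$, and $\|\bar u_\sigma\|_{\mathcal M}\to\|\bar u\|_{\mathcal M}>0$.*

**Theorem 3.** *Let $d\ge3$, $d/(d-1)<q<1+2/d$ and $p=q/(q-1)$, so that $p<d$. Let $y_{\rm d}\in L^q(Q)$. Consider quasi-uniform triangulations and uniform time steps with $\tau/h$ bounded above and below by positive constants. Then every node $z$ satisfies*

$$
|\bar u_\sigma(\{z\})|\le\tfrac12\|\bar u_\sigma\|_{\mathcal M}+Ch^{d/p-1}.
$$

*If $\bar u_\sigma$ is carried by one time level, then $\#\operatorname{supp}\bar u_\sigma\ge C^{-1}\|\bar u_\sigma\|_{\mathcal M}^p\,h^{p-d}$.*

In one dimension the cause is a mismatch of gradient energies. Optimality forces $\|\partial_xy\|_{L^2(Q)}^2\le C\tau^{-1/2}$ for the discrete state. The scheme of [8] is of Crank–Nicolson type, and for $\tau\le h$ a single nodal Dirac measure produces gradient energy of order $h^{-1}$. The control must therefore spread in space or balance its mass between even and odd time levels. For Theorem 1 we exclude the second possibility.

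We now place these results in the literature. Variational discretization goes back to [9], and its Crank–Nicolson form is studied in [4]. Nodal structure and convergence of discrete measure controls are established in [1, 2, 8]. Gong and Liang [7] use the same Petrov–Galerkin scheme for controls that are measures in time and $L^2$ functions in space, and prove a convergence rate for the state. Leykekhman, Vexler and Walter [10] analyze the discretization of sparse initial data observed at the final time. The closest counting results that we know are due to Duval and Peyré [5]. For smooth kernels, small noise and a nondegeneracy condition, they show that a fine grid replaces each spike by at most two neighboring ones. That theory does not cover the singular kernel $G_z$, and we know of no earlier count for $(P_\sigma)$ or $(P_{\rm DG})$. The weak damping of rough data by the Crank–Nicolson method is classical [12]. Our gradient estimate adapts the difference quotient argument of Frehse [6] for fourth order obstacle problems.

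Section 2 solves the continuous problem. Section 3 treats the variational discretization and proves Theorems 2, 3 and 1(ii), in this order. Section 4 proves Theorem 1(i), and Section 5 relates the results to the computations in [8].

## 2 Continuous optimality system

Constants $C$ may depend on the data of $(P)$ but not on the grid. Unless marked otherwise, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the integral pairing and the $L^2$ norm on $Q$, or on $\Omega$ for functions of $x$ alone. We write $\langle u,f\rangle=\int f\,du$ and $\phi(s)=|s|^{q-2}s$.

By [8, Lemma 7] and convexity, a control $u$ with state $y$ is optimal if and only if the continuous function $w(z):=(\phi(y_{\rm d}-y),G_z)$ satisfies

$$
|w|\le\alpha\ \text{ on }\bar Q_c,\qquad w=\pm\alpha\ \text{ on }\operatorname{supp}u^\pm.\tag{2}
$$

Our $w$ is the negative of the adjoint state in [8]. For $z=(x,s)$ and $t>s$, the method of images gives

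$$
\|G_z(t)\|_{L^\infty}\le C(t-s)^{-1/2},\quad\|\partial_xG_z(t)\|^2\le C(t-s)^{-3/2},\quad\|\partial_x^2G_z(t)\|_{L^1}\le C(t-s)^{-1}.\tag{3}
$$

**Lemma 4.** *Let $y_{\rm d}=G$. If $\alpha\ge\bar\alpha$, then $\bar u=0$. If $\alpha<\bar\alpha$, then $\bar u=c\,\delta_{z_*}$ with $c=1-(\alpha/\bar\alpha)^{1/(q-1)}$, and $|w(x,t)|<\alpha$ for $x\ne\frac12$.*

*Proof.* Put $v(z)=(G^{q-1},G_z)\ge0$. The heat semigroup preserves the class of nonnegative functions that are even about $\frac12$ and decreasing in $|x-\frac12|$, and it makes the decrease strict for nonzero data. This follows from the maximum principle for the $x$-derivative on $(\frac12,1)$. Hence $v(\cdot,t)$ has its strict maximum at $\frac12$ for every $t<T$.

For $t\ge t_*$, the function $G_{(1/2,t)}$ is a delayed copy of $G$, so Hölder's inequality gives $v(\frac12,t)\le\bar\alpha=v(z_*)$. For $t<t_*$, the function $v$ solves the homogeneous backward heat equation, so $v\le\bar\alpha$ there too. The control $c\,\delta_{z_*}$ with $0\le c<1$ has $w=(1-c)^{q-1}v$, and (2) gives the claims. ∎

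## 3 Variational Discretization

### 3.1 Discrete State Equation

Let $Y_h$ be the space of continuous, piecewise linear functions with zero boundary values. Let $P_h$ be the $L^2$ projection onto $Y_h$, extended to measures, and define $A_h$ on $Y_h$ by $(A_hf,g)=(\nabla f,\nabla g)$. The time levels are $t_j$, with $t_N=T$, and the time slices are $S_l=(t_l,t_{l+1}]$.

The state space $\mathcal Y_\sigma$ consists of the $Y_h$-valued functions that are constant on slices. The discrete state $y\in\mathcal Y_\sigma$ of a control $u$ satisfies

$$
\int_Q(-y\,\partial_t\psi+\nabla y\cdot\nabla\psi)=\langle u,\psi\rangle\tag{4}
$$

for all continuous, $Y_h$-valued $\psi$ that are affine on slices and vanish at $T$. Problem $(P_\sigma)$ is $(P)$ with (1) replaced by (4), and we call its objective $J_\sigma$.

By [8, Theorem 11], there is a unique nodal solution $\bar u_\sigma$. Any other solution is mapped to $\bar u_\sigma$ by distributing its mass to the nodes with the weights of the nodal basis functions. As in the experiments of [8], we omit the initial control, which does not affect that proof.

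For a nodal control we write

$$
u=\sum_zu_z\delta_z=\sum_ju_j\otimes\delta_{t_j},\qquad \nu:=\sum_j(-1)^ju_j=\sum_i\nu_i\delta_{x_i}.
$$

Let $g_z$ be the discrete state of $\delta_z$. Then $u$ is optimal if and only if $w_\sigma(z):=(\phi(y_{\rm d}-y),g_z)$ satisfies

$$
|w_\sigma(z)|\le\alpha\ \text{ at all nodes of }\bar Q_c,\qquad w_\sigma(z)=\alpha\operatorname{sgn}u_z\ \text{ if }u_z\ne0.\tag{5}
$$

Comparison with the zero control bounds $\|\bar u_\sigma\|_{\mathcal M}$ and the $L^q$ norm of its state independently of the grid.

On $\Omega=(0,1)$ we can diagonalize (4). For $1\le n<1/h$, put $s_n=2-2\cos(n\pi h)$. The orthonormal eigenfunctions and the eigenvalues of $A_h$ are given by

$$
\varphi_n(x_i)=\gamma_n\sin(n\pi x_i),\qquad\gamma_n^2=\frac{12}{6-s_n}\in[2,6],\qquad\lambda_n=\frac{6s_n}{h^2(6-s_n)}.
$$

They satisfy

$$
n^2\pi^2\le\lambda_n\le\min\{3n^2\pi^2,\ 12h^{-2},\ n^2\pi^2+\tfrac14h^2n^4\pi^4\}.\tag{6}
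$$

For the last bound, write $\vartheta=n\pi h$ and $s=s_n\in[0,4]$. The arcsine series gives $\vartheta^2\ge s+s^2/12$. Hence

$$
\vartheta^2+\frac{\vartheta^4}4\ge s+\frac{s^2(8+s)}{24}\ge s+\frac{s^2}{6-s}=h^2\lambda_n .
$$

Set $\zeta_n=\tau\lambda_n$, $r(\zeta)=(2-\zeta)/(2+\zeta)$ and $r_n=r(\zeta_n)$. Then

$$
|r_n|\le e^{-\min\{\zeta_n,\,4/\zeta_n\}},\qquad\text{and in particular}\qquad|r_n|\le e^{-\tau/3}\ \text{ if }\tau\le h.\tag{7}
$$

For $|\theta|<1$, define the sequence $a(\theta)$ by $a_l(\theta)=(1-\theta)\theta^l$ for $l\ge0$ and $a_l(\theta)=0$ for $l<0$. With $\kappa=\frac{1-\theta}{1+\theta}$ and $\kappa'=\frac{1-\theta'}{1+\theta'}$,

$$
(a(\theta),a(\theta'))_{\ell^2}=\frac{2\kappa\kappa'}{\kappa+\kappa'},\qquad\|a(\theta)-a(\theta')\|_{\ell^2}^2=\frac{(\kappa-\kappa')^2}{\kappa+\kappa'}.\tag{8}
$$

For $\theta=r_n$ we have $\kappa=\zeta_n/2$.

In terms of the slice values $y_l$, equation (4) reads $(1+\frac\tau2A_h)y_l=(1-\frac\tau2A_h)y_{l-1}+P_hu_l$. For nodes $z=(x,t_j)$ and $z'=(x',t_k)$ we obtain

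$$
g_z|_{S_l}=\sum_n\zeta_n^{-1}a_{l-j}(r_n)\,\varphi_n(x)\,\varphi_n,\tag{9}
$$

$$
(g_z,g_{z'})=\sum_n\varphi_n(x)\varphi_n(x')\,\frac{r_n^{|j-k|}-r_n^{2N-j-k}}{2\lambda_n}.\tag{10}
$$

Both (9) and the sine expansion of $G_z$ are orthogonal series whose $n$-th terms have norm at most $C/n$. For fixed $n$, the difference of these terms tends to zero uniformly in $z$. Therefore

$$
\max_z\|g_z-G_z\|\to0\qquad\text{as }\tau,h\to0.\tag{11}
$$

**Lemma 5.** *Let $u$ be a nodal control with $\|u\|_{\mathcal M}\le1$ and discrete state $y$. For every $l$ and every interval $I\subset(0,T)$,*

$$
\|y_l\|_{L^\infty}\le C\tau^{-1/2},\qquad\int_I\|y(t)\|_{L^\infty}dt\le C|I|^{1/2},\qquad\tau\|A_hy_l\|_{L^1}\le C.
$$

*Proof.* It suffices to treat $y=g_z$. On the $k$-th slice after $z$, (6), (7) and (9) give

$$
\|g_z(t)\|_{L^\infty}\le6\sum_n\frac{|r_n|^{k-1}}{1+\zeta_n/2}\le C\sum_n\Big(e^{-k\zeta_n}+\frac1{\zeta_n+k}\Big)\le C(k\tau)^{-1/2}.
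$$

This proves the first two bounds.

For the third we use two published results. On uniform meshes of an interval, $-A_h$ generates a bounded analytic semigroup in $L^1$, uniformly in $h$ [3]. An A-stable rational approximation of such a semigroup has bounded powers, with a bound depending only on the rational function and the sectorial constants [11]. Hence $\|r(\tau A_h)^k\|_{L^1\to L^1}\le C$ for all $k,\tau,h$.

On the $k$-th slice, $\tau A_hg_z=(1-r(\tau A_h))\,r(\tau A_h)^{k-1}P_h\delta_x$. Finally, $\|P_h\delta_x\|_{L^1}\le3$ by diagonal dominance of the mass matrix. ∎

### 3.2 Gradient Estimate and Splitting

**Lemma 6.** *Under the assumptions of Theorem 2, the state $y$ of $u=\bar u_\sigma$ satisfies $\|\partial_xy\|^2\le C\tau^{-1/2}$.*

*Proof.* Extend all functions to be odd and 2-periodic in $x$, and set

$$
Df=\frac{f(\cdot+h)-f}{h},\qquad D_2f=\frac{f(\cdot+h)-2f+f(\cdot-h)}{h^2},\qquad R=y_{\rm d}-y.
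$$

If $u_z\neq0$, both spatial neighbors $z^\pm$ of $z$ lie in $\bar Q_c$. Thus (5) gives

$$
u_z\big(2w_\sigma(z)-w_\sigma(z^+)-w_\sigma(z^-)\big)\ge0.
$$

Since $D_2\varphi_n=-s_nh^{-2}\varphi_n$, formula (9) shows that $g_{z^+}-2g_z+g_{z^-}=h^2D_2g_z$. Summing over $z$, we find

$$
\int_Q\phi(R)\,(-D_2y)\ge0.\tag{12}
$$

By (3), Lemma 5 and Jensen's inequality, every time interval $I$ satisfies

$$
\int_I\|R(t)\|_{L^\infty}^{q-1}dt\le C|I|^{1-(q-1)/2}.\tag{13}
$$

Call a slice exceptional if it meets $[s,s+\tau]$ for one of the source times $s$ of $y_{\rm d}$. The number of such slices is bounded. The function $D_2y_l\in Y_h$ has nodal values $-(A_hy_l,e_i)/h$, where the $e_i$ are the hat functions. Hence $\|D_2y_l\|_{L^1}\le\|A_hy_l\|_{L^1}\le C/\tau$. By (13), the exceptional slices contribute at most $C\tau^{-(q-1)/2}$ to (12) in absolute value.

Let $I'$ be the union of the other slices. There we insert $y=y_{\rm d}-R$ into (12) and obtain

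$$
\int_{I'}\!\int_\Omega\phi(R)(-D_2R)\le\int_{I'}\|R\|_{L^\infty}^{q-1}\|\partial_x^2y_{\rm d}\|_{L^1}\,dt+C\tau^{-(q-1)/2}\le C\tau^{-(q-1)/2}.
$$

The last step uses (3) and (13) on the intervals $2^k\tau\le t-s\le2^{k+1}\tau$, $k\ge0$, for each source time $s$.

The left side equals $\frac12\int_{I'}\int_{-1}^1D\phi(R)\,DR$. On $I'$ we have $|R|\le C\tau^{-1/2}$, and therefore

$$
D\phi(R)\,DR\ge C^{-1}\tau^{(2-q)/2}|DR|^2.
$$

It follows that $\int_{I'}\int_{-1}^1|DR|^2\le C\tau^{-1/2}$. By (3) the same bound holds for $Dy_{\rm d}$, hence for $Dy$. The nodal values of $Dy_l$ are the slopes of $y_l$, so $\int_{-1}^1|\partial_xy_l|^2\le3\int_{-1}^1|Dy_l|^2$. This proves the estimate on $I'$.

On an exceptional slice, Lemma 5 gives $\tau\|\partial_xy_l\|^2\le\tau\|A_hy_l\|_{L^1}\|y_l\|_{L^\infty}\le C\tau^{-1/2}$. ∎

**Lemma 7.** *Assume in addition that $\tau\le h$ and that $u=\bar u_\sigma$ is carried by $M$ consecutive time levels. Then*

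$$
\sum_i\nu_i^2\le CM^2\,\frac{h}{\sqrt\tau}.
$$

*Proof.* We may assume $u\ne0$. Let $t_k$ be the last level carrying mass, and put $B_n=\sum_{j\le k}r_n^{k-j}\langle u_j,\varphi_n\rangle$. By (9),

$$
\int_{t_k}^T\|\partial_xy(t)\|^2dt=\frac12\sum_n\big(1-r_n^{2(N-k)}\big)B_n^2 .
$$

Since $T-t_k\ge C^{-1}$, (7) and Lemma 6 give $\sum_nB_n^2\le C\tau^{-1/2}$.

For $0\le k-j<M$ we have $|r_n^{k-j}-(-1)^{k-j}|\le M(1+r_n)$. Moreover $\sum_n(1+r_n)^2=\sum_n16(2+\zeta_n)^{-2}\le C\tau^{-1/2}$. The discrete Parseval identity and $\gamma_n^2\ge2$ now yield

$$
h^{-1}\sum_i\nu_i^2\le\sum_n\langle\nu,\varphi_n\rangle^2\le CM^2\tau^{-1/2}.\qquad∎
$$

*Proof of Theorem 2.* Part (ii) follows from Lemma 7 with $M=1$ and the Cauchy–Schwarz inequality.

Part (i) is trivial if $\tau<h^2$, because the controls are bounded. Otherwise let $\delta=\operatorname{dist}(I_c,\{0,T\})$ and $M=\lfloor\min\{\tau/h^2,\delta/\tau\}\rfloor$, which is at least 1 for small $\tau_0$. Let $\ell$ be the largest multiple of $h$ not exceeding $\sqrt{\tau/M}$.

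Fix a node $z=(x,t_j)\in\bar Q_c$. Let $\chi$ be the piecewise linear function with values $0,1,-1,0$ at $x-\ell,\ x,\ x+\ell,\ x+2\ell$, extended by zero. For small $\tau_0$ it belongs to $Y_h$. We have $\|\chi'\|\le C\ell^{-1/2}$. Since $\chi$ has mean zero, we also have $|(y_l,\chi)|\le C\ell^{3/2}\|\partial_xy_l\|$.

We test (4) with the function given by

$$
\psi(\cdot,t_k)=(-1)^{k-j}\big(1-|k-j|/M\big)_+\,\chi .
$$

On each of the $2M$ relevant slices, the scalar factor changes by at most 2 and its mean has modulus $1/(2M)$. By Lemma 6,

$$
|\langle u,\psi\rangle|\le C\Big(\ell^{3/2}+\frac{\tau}{M\ell^{1/2}}\Big)\Big(\frac M\tau\Big)^{1/2}\|\partial_xy\|\le CM^{-1/4}.
$$

Since $\psi(z)=1$ and $|\psi|\le1$, the left side is at least $2|u_z|-\|u\|_{\mathcal M}$. This proves (i).

Finally let $y_{\rm d}=G$ and $\alpha<\bar\alpha$. By Lemma 4, $\bar u$ is a nodal control, so (11) gives

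$$
J(\bar u_\sigma)\le J_\sigma(\bar u_\sigma)+o(1)\le J_\sigma(\bar u)+o(1)=J(\bar u)+o(1).
$$

We conclude as in [8, Theorem 2]. Uniqueness and lower semicontinuity imply $\bar u_\sigma\rightharpoonup^*\bar u$ and convergence of both terms of the objective. Uniform convexity then gives strong convergence of the states in $L^q$. With (11), it follows that $w_\sigma-w\to0$ uniformly at the nodes. By Lemma 4, $|w_\sigma|<\alpha$ on $\partial\Omega_c\times\bar I_c$ for fine grids, so there is no mass on this set. ∎

*Proof of Theorem 3.* Let $\mathcal A$ be a set of spatial nodes and put $\chi=\sum_{i\in\mathcal A}\operatorname{sgn}(\nu_i)e_i$. Choose a Lipschitz function $\eta$ with $\eta=1$ on $\bar I_c$ and $\eta(T)=0$. We test (4) with $\psi(\cdot,t_k)=(-1)^k\eta(t_k)\chi$. On every slice, the scalar factor has derivative $O(\tau^{-1})$ and mean $O(\tau)$. Inverse estimates give

$$
\sum_{i\in\mathcal A}|\nu_i|=\langle u,\psi\rangle\le C(\tau^{-1}+\tau h^{-2})\|\chi\|_{L^p}\|y\|_{L^q}\le C\big(\#\mathcal A\;h^{d-p}\big)^{1/p}.
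$$

For $z=(x_i,t_j)$ we have $2|u_z|-\|u\|_{\mathcal M}\le|\nu_i|$, so $\mathcal A=\{i\}$ gives the first claim. Taking for $\mathcal A$ the spatial support of $u$ gives the second. ∎

### 3.3 Localization of the Control

In the rest of this section and in Section 4, the assumptions of Theorem 1 are in force, and $c=1-\alpha/\bar\alpha$. We renumber the time levels so that $t_0=t_*$ and $t_N=T$. We write $g_*=g_{z_*}$ and let $\bar G$ be the $L^2(Q)$ projection of $G$ onto $\mathcal Y_\sigma$. Replacing $G$ by $\bar G$ changes the discrete objectives by a constant.

The choice of the midpoint enters through

$$
\varphi_n(\tfrac12)=0\ \text{ for even }n,\qquad\varphi_n(x_i)\varphi_n(\tfrac12)=\gamma_n^2\cos\big(n\pi(x_i-\tfrac12)\big)\ \text{ for odd }n.\tag{14}
$$

Let $\mathbb E_n$ denote the average over the frequencies $\omega\in n\pi+(2\pi/h)\mathbb Z$, with weights proportional to $\omega^{-4}$. Under this average we write $\theta=e^{-\tau\omega^2}$.

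**Lemma 8.** *We have*

$$
\bar G|_{S_l}=\sum_n\zeta_n^{-1}\,\mathbb E_n[a_l(\theta)]\,\varphi_n(\tfrac12)\,\varphi_n,\tag{15}
$$

*and every $\theta$ occurring in $\mathbb E_n$ satisfies $0<\theta\le(1+\zeta_n)^{-1}$. Moreover,*

$$
\|\mathbb E_na(\theta)-a(r_n)\|_{\ell^2}^2\le C\min\{\zeta_n^2,\zeta_n\},\qquad\|\bar G-g_*\|^2\le C\sqrt\tau.\tag{16}
$$

*Proof.* The piecewise linear interpolant of $e^{{\rm i}n\pi x}$ has the Fourier series $\sum_\omega b_\omega e^{{\rm i}\omega x}$ with $b_\omega=s_n/(h\omega)^2$. All these exponentials agree at the nodes. Hence

$$
(G(t_*+t),\varphi_n)=(e^{t\Delta}\varphi_n)(\tfrac12)=\varphi_n(\tfrac12)\sum_\omega b_\omega e^{-\omega^2t}.
$$

Parseval's identity gives $\sum b_\omega^2=1-s_n/6$, so $\sum b_\omega\omega^{-2}=1/\lambda_n$. Averaging over $S_l$ proves (15).

We have $|\omega|\ge n\pi$. By (6) and $h^2\le2\tau$,

$$
e^{\tau\omega^2}\ge1+\tau n^2\pi^2+\tfrac12\tau^2n^4\pi^4\ge1+\zeta_n .
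$$

For $\zeta_n\ge1$, the first bound in (16) follows from $\|a(\theta)\|_{\ell^2}\le1$ and $\|a(r_n)\|_{\ell^2}^2=\zeta_n/2$. For $\zeta_n\le1$, the frequencies $\omega\ne n\pi$ have total weight at most $C(nh)^4\le C\zeta_n^2$. For $\omega=n\pi$ we apply (8) with $\kappa=\tanh(\tau n^2\pi^2/2)=\zeta_n/2+O(\zeta_n^2)$ and $\kappa'=\zeta_n/2$. This gives the first bound, and then

$$
\|\bar G-g_*\|^2\le C\tau\sum_n\min\{1,\zeta_n^{-1}\}\le C\sqrt\tau.\qquad∎
$$

**Lemma 9.** *As $h\to0$, we have $\|\bar u_\sigma\|_{\mathcal M}\to c$. For small $h$, the control $\bar u_\sigma$ is nonnegative, and every point $z=(x,t)$ of its support satisfies*

$$
\varrho(z):=\max\{|x-\tfrac12|,\ |t-t_*|^{1/2}\}\le C\sqrt\tau .
$$

*Proof.* For a node $z=(x,t_j)\ne z_*$ and $\varrho=\varrho(z)$, we claim that

$$
\|g_z-g_*\|^2\le C\varrho,\qquad\|g_*\|^2-|(g_*,g_z)|\ge C^{-1}\varrho.\tag{17}
$$

By (10) and $1-r_n^{|j|}\le\min\{2,|j|\zeta_n\}$, the $n$-th mode contributes at most $Cn^{-2}\min\{1,n^2\varrho^2\}$ to $\|g_z-g_*\|^2$. Summation gives the first bound.

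Next, $|r_n^{|j|}-r_n^{2N-j}|\le|r_n|^{|j|}(1-r_n^{2N})$. Thus (7), (10) and (14) yield

$$
\|g_*\|^2-|(g_*,g_z)|\ge C^{-1}\sum_{n\text{ odd}}n^{-2}\Big(1-|r_n|^{|j|}\,\big|\cos\big(n\pi(x-\tfrac12)\big)\big|\Big).
$$

For $n\le\max\{1,1/(2\varrho)\}$ we have $n|x-\frac12|\le\frac12$ and $|j|\zeta_n\le C$. By (7), the bracket is then at least $C^{-1}n^2\varrho^2$. These indices are all below $1/h$, because $\varrho\ge h/\sqrt2$. Summing over them proves (17).

By (5), the residual $\bar G-y$ is the metric projection of $\bar G$ onto the convex set

$$
\{R\in\mathcal Y_\sigma:\ |(R,g_z)|\le\alpha\text{ for all nodes }z\in\bar Q_c\}.
$$

Put $c_\sigma=1-\alpha/\|g_*\|^2$, which tends to $c$ by (11). By (17), the projection of $g_*$ onto this set is $(1-c_\sigma)g_*$ for small $h$. Since projections are nonexpansive, (16) gives

$$
\bar G-y=(1-c_\sigma)g_*+e,\qquad\|e\|\le C\tau^{1/4}.
$$

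In particular, $\alpha\|\bar u_\sigma\|_{\mathcal M}=(\bar G-y,y)\to c(1-c)\bar\alpha=c\alpha$.

Suppose that $z$ carries a coefficient of sign $\epsilon=\pm1$. Then $\epsilon w_\sigma(z)\ge w_\sigma(z_*)$, which implies

$$
(1-c_\sigma)(g_*,g_*-\epsilon g_z)\le C\tau^{1/4}\|g_*-\epsilon g_z\|.
$$

For $\epsilon=1$, (17) gives $\varrho\le C\tau^{1/4}\varrho^{1/2}$, as required. For $\epsilon=-1$, it gives

$$
(g_*,g_*+g_z)\ge\max\{C^{-1}\varrho,\ 2\|g_*\|^2-C\varrho^{1/2}\}.
$$

This is bounded below by a positive constant, so $\epsilon=-1$ is impossible for small $h$. ∎

### 3.4 Sparsity Structure

It remains to exclude cancellation between even and odd time levels.

**Lemma 10.** *There are $\Lambda,h_0>0$ such that for $h\le h_0$ and $\Lambda h^2\le\tau\le h$, the level $t_*$ carries more than $5/9$ of the mass of $\bar u_\sigma$.*

*Proof.* Let $m$ be the mass of $u=\bar u_\sigma$, and let $m_0$ be its mass on the level $t_*$. If the claim fails, then $m_0\le\frac59m$ along a sequence of grids with $h\to0$ and $h^2/\tau\to0$.

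Fix an interval in $\Omega_c$ centered at $\frac12$. On its nodes, at time $t_*$, let $\mu$ be the probability measure with weights proportional to $\exp(-\sqrt{8/\tau}\,|x_i-\frac12|)$. Let $y_\mu$ be its discrete state, and put $v(z)=(G,g_z)$. The inequality $J_\sigma(u)\le J_\sigma(m\mu)$ can be rearranged as

$$
\begin{aligned}
&\tfrac12\|y-m\bar G\|^2+(1-m)\big(m\,v(z_*)-\langle u,v\rangle\big)\\
&\qquad\le\tfrac12m^2\|y_\mu-\bar G\|^2+m(1-m)\big(v(z_*)-\langle\mu,v\rangle\big).
\end{aligned}\tag{18}
$$

We divide by $\sqrt\tau$ and estimate the four terms in the limit.

Put $\xi=n\pi\sqrt\tau$. Uniformly for $\xi$ in compact subsets of $(0,\infty)$, we have $\gamma_n^2\to2$ and $\zeta_n-\xi^2\to0$. In the same sense, $\mathbb E_n$ concentrates at $\theta=e^{-\xi^2}$, and the truncation of the sequences $a(\cdot)$ at $l=N$ becomes negligible. If $F_n\to F(\xi)$ in this sense, with $F$ continuous, and if $|F_n|\le C\min\{1,\zeta_n^{-1}\}$, then

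$$
\sqrt\tau\sum_{n\text{ odd}}\gamma_n^2F_n\to\mathcal I[F]:=\frac1\pi\int_0^\infty F\,d\xi .
$$

For $F_n\ge0$, the lower limit is at least $\mathcal I[F]$ even without domination. Inside $\mathcal I$ we write $\zeta=\xi^2$ and $\beta=\frac\zeta2\coth\frac\zeta2$, and we use

$$
\max\{1,\zeta/2\}\le\beta\le1+\zeta/2.\tag{19}
$$

**I.** *The cost of leaving the level $t_*$.* By (9) and (15),

$$
v(x_i,t_j)=\tau\sum_n\varphi_n(x_i)\varphi_n(\tfrac12)\,v_{n,j},
$$

where $v_{n,j}=r_n^{|j|}v_{n,0}$ for $j\le0$, and

$$
v_{n,j}=\zeta_n^{-2}\,\mathbb E_n\Big[\frac{(1-\theta)(1-r_n)}{1-\theta r_n}\,\theta^j\big(1-(\theta r_n)^{N-j}\big)\Big]\ge0\qquad(j\ge0).
$$

We have $|v_{n,j}|\le v_{n,0}$ for all $j$. This is clear if $j\le0$ or $r_n\ge0$. If $j\ge1$ and $r_n<0$, then $\theta<\frac13$ by Lemma 8, and

$$
\theta^j\big(1-(\theta r_n)^{N-j}\big)\le\theta+\theta^N\le1-\theta^N\le1-(\theta r_n)^N.
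$$

The first of these inequalities holds for either sign of $r_n$.

By (8), $v_{n,0}\to1/(\zeta(1+\beta))$. Both $1-e^{-\zeta}$ and $1-|r(\zeta)|$ are at least $\zeta/(1+\zeta/2)^2$. We take $F_n=v_{n,0}-\max_{j\ne0}|v_{n,j}|\ge0$ and use (14) and (19) to obtain

$$
\liminf\ \tau^{-1/2}\min_{i,\ j\ne0}\big(v(z_*)-|v(x_i,t_j)|\big)\ge\mathcal I\Big[\frac8{(2+\zeta)^2(4+\zeta)}\Big]=\frac{2-\sqrt2}4 .
$$

On the level $t_*$ we have $|v|\le v(z_*)$. Since $m-m_0\ge\frac49m$ and $m\to c$,

$$
\liminf\ \tau^{-1/2}\big(m\,v(z_*)-\langle u,v\rangle\big)\ge\frac{2-\sqrt2}{9}\,c>0.065\,c.\tag{20}
$$

**II.** *The cost of the competitor.* By symmetry, $\langle\mu,\varphi_n\rangle=f_n\varphi_n(\frac12)$ with $f_n=\langle\mu,\cos(n\pi(x-\frac12))\rangle$. The measure $\mu$ has variance $O(\tau)$, so $0\le1-f_n\le C\min\{1,\zeta_n\}$. Also $f_n\to f:=8/(8+\zeta)$.

By (16) and the Cauchy–Schwarz inequality, $v_{n,0}\le C/\zeta_n$. Therefore

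$$
\tau^{-1/2}\big(v(z_*)-\langle\mu,v\rangle\big)\to\mathcal I\Big[\frac{1-f}{\zeta(1+\beta)}\Big]\le\mathcal I\Big[\frac2{(8+\zeta)(2+\zeta)}\Big]=\frac1{12\sqrt2}<0.06.\tag{21}
$$

In the same way, (16) provides domination for the state error, and (8) gives

$$
\tau^{-1/2}\|y_\mu-\bar G\|^2\to\mathcal I\Big[\frac1{2\zeta}\Big(f-\frac2{1+\beta}\Big)^2\Big]+\mathcal I\Big[\frac1{2\zeta}\,\frac{(\beta-1)^2}{\beta(1+\beta)^2}\Big].
$$

By (19), $f-\frac2{1+\beta}\le\frac{4\zeta}{(4+\zeta)(8+\zeta)}$. This difference can be negative only for $\zeta<4$, and then its modulus is at most $1-f\le\frac{8\zeta}{(4+\zeta)(8+\zeta)}$. Hence the first integral is at most

$$
\mathcal I\Big[\frac{32\zeta}{(4+\zeta)^2(8+\zeta)^2}\Big]=\frac1{4\sqrt2\,(1+\sqrt2)^3}<0.013.
$$

For $\beta\ge1$ we have $\beta(1+\beta)^2\ge16(\beta-1)$ and $\beta(1+\beta)^2\ge(\beta-1)^2(\beta+4)$. By (19), the second integrand is thus at most $\min\{\frac1{64},\frac1{\zeta(8+\zeta)}\}$. Splitting at $\xi=2$ bounds the second integral by

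$$
\frac1\pi\Big(\frac1{32}+\frac1{16}-\frac{\arctan\sqrt2}{16\sqrt2}\Big)<0.017.
$$

Together,

$$
\lim\ \tau^{-1/2}\|y_\mu-\bar G\|^2<0.03.\tag{22}
$$

**III.** *The state error caused by missing mass.* Let $X(s)=e^{-3s^2/4}$, and let $\chi\in Y_h$ interpolate

$$
\tilde X(x)=X\big((x-\tfrac12)/\sqrt\tau\big)-X\big(1/(2\sqrt\tau)\big).
$$

Then $0\le\chi\le1$. We test (4) with $\chi$ times the temporal hat function at $t_*$. This gives $m_0\ge(y,\Psi)$, where $\Psi\in\mathcal Y_\sigma$ equals $-\chi/\tau+A_h\chi/2$ on $S_{-1}$, equals $\chi/\tau+A_h\chi/2$ on $S_0$, and vanishes elsewhere.

In one dimension, interpolation is the Ritz projection, so $A_h\chi=-P_h\tilde X''$. In the variable $s=(x-\frac12)/\sqrt\tau$ the mesh size tends to zero. Thus $\chi\to X$ and $\tau A_h\chi\to-X''$ in $L^2(\mathbb R)$. Under the corresponding parabolic scaling, $\sqrt\tau\,G$ converges to the free heat kernel in $L^2(\mathbb R\times(0,1))$. Using $(e^{t\Delta}X)(0)=(1+3t)^{-1/2}$, we get

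$$
(\bar G,\Psi)\to\int_0^1\big(e^{t\Delta}(X-\tfrac12X'')\big)(0)\,dt=\frac23+\frac14=\frac{11}{12},
$$

$$
\sqrt\tau\,\|\Psi\|^2\to2\|X\|_{L^2(\mathbb R)}^2+\tfrac12\|X''\|_{L^2(\mathbb R)}^2=\frac{91}{32}\sqrt{\frac{2\pi}3}<4.12.
$$

Since $\|y-m\bar G\|\,\|\Psi\|\ge m(\bar G,\Psi)-m_0$, it follows that

$$
\liminf\ \tau^{-1/2}\|y-m\bar G\|^2\ge\frac{c^2}{4.12}\Big(\frac{11}{12}-\frac59\Big)^2>0.031\,c^2.\tag{23}
$$

Inserting (20)–(23) into (18) yields

$$
\tfrac12\,0.031\,c^2+0.065\,c(1-c)\le\tfrac12\,0.03\,c^2+0.06\,c(1-c).
$$

This is false for every $c\in(0,1)$. ∎

*Proof of Theorem 1(ii).* Lemma 9 gives nonnegativity and localization, and hence the upper bound. It also shows that $m=\|\bar u_\sigma\|_{\mathcal M}\ge c/2$ for small $h$. This gives the lower bound when $\tau<\Lambda h^2$.

Let $\tau\ge\Lambda h^2$, and let $\mathcal A$ be the set of spatial nodes carrying mass at time $t_*$. By Lemma 10,

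$$
\sum_{i\in\mathcal A}\nu_i\ge m_0-(m-m_0)\ge m/9.
$$

By Lemma 9, the control avoids $\partial\Omega_c$ and is carried by a bounded number of consecutive levels. Lemma 7 therefore gives

$$
\frac{m^2}{81}\le\#\mathcal A\,\sum_i\nu_i^2\le C\,\#\mathcal A\,\frac h{\sqrt\tau}.
$$

This is the lower bound for $\bar u_\sigma$. Distributing a Dirac measure to the grid produces at most four nodal ones. So every solution of $(P_\sigma)$ has at least $\frac14\#\operatorname{supp}\bar u_\sigma$ points in its support. ∎

## 4 Discontinuous Galerkin Discretization

The controls in $(P_{\rm DG})$ have the form $u=\sum_lu_l\otimes\tau^{-1}\mathbf 1_{S_l}$. Here $S_l\subset\bar I_c$, and each $u_l$ is a nodal measure on $\bar\Omega_c$. The objective is that of $(P)$, and the state $y\in\mathcal Y_\sigma$ solves

$$
(1+\tau A_h)y_l=y_{l-1}+P_hu_l
$$

with zero initial value. The control-to-state map is injective, so the minimizer is unique.

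For $z=(x,t_j)$, let $g_z^{\rm DG}$ be the state of the unit mass control $\delta_x\otimes\tau^{-1}\mathbf 1_{S_j}$. It is given by (9) with $r_n$ replaced by $\rho_n=(1+\zeta_n)^{-1}$. The optimality conditions (5) and the convergence (11) hold for $g_z^{\rm DG}$ by the same arguments. Lemma 8 shows that $0<\theta\le\rho_n$, and this ordering lets us verify optimality mode by mode.

**Lemma 11.** *Let $0<\theta\le\rho<1$, $0\le b\le1$ and $N\ge1$. For integers $j<N$, put*

$$
\varepsilon_l=a_l(\theta)-b\,a_l(\rho),\qquad W_j=\sum_{l=j}^{N-1}\rho^{l-j}\varepsilon_l .
$$

*Then $|W_j|\le W_0$.*

*Proof.* For $l\ge0$, the sequence $\varepsilon_l/\rho^l$ is nonincreasing. We first show that $W_0+W_j\ge0$ for $0\le j<N$.

This is clear if $\varepsilon_{N-1}\ge0$. Otherwise all later terms are negative, and extending the sums to infinity gives

$$
W_0+W_j\ge\frac{(1+\theta^j)(1-\theta)}{1-\rho\theta}-\frac{1+\rho^j}{1+\rho}=\frac{(1+\theta^j)(\rho-\theta)-(\rho^j-\theta^j)(1-\rho\theta)}{(1+\rho)(1-\rho\theta)}.
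$$

The numerator is nonnegative, because the rearrangement inequality gives

$$
\rho^j-\theta^j=(\rho-\theta)\sum_{i=0}^{j-1}\rho^{j-1-i}\theta^i\le(\rho-\theta)\sum_{i=0}^{j-1}(\rho\theta)^i\le\frac{\rho-\theta}{1-\rho\theta}.
$$

In particular, $W_0\ge0$.

Now let $j\ge1$ and $W_j>0$. Then $\varepsilon_j>0$. Hence $\varepsilon_l\ge\varepsilon_j$ for $0\le l\le j$, and $\varepsilon_l\le\varepsilon_j$ for $l\ge j$. It follows that $W_j\le\varepsilon_j/(1-\rho)$ and

$$
W_0=\sum_{l=0}^{j-1}\rho^l\varepsilon_l+\rho^jW_j\ge(1-\rho^j)\frac{\varepsilon_j}{1-\rho}+\rho^jW_j\ge W_j .
$$

Finally, $W_j=\rho^{|j|}W_0$ for $j<0$. ∎

*Proof of Theorem 1(i).* Consider the control $b\,\delta_{1/2}\otimes\tau^{-1}\mathbf 1_{S_0}$ with $0<b\le1$. By (15), its discrete adjoint state is

$$
w_{\rm DG}(x_i,t_j)=\tau\sum_n\varphi_n(x_i)\varphi_n(\tfrac12)\,\frac{1-\rho_n}{\zeta_n^2}\,\mathbb E_n[W_j],
$$

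where $W_j$ is formed with $\theta$ and $\rho_n$. Lemma 11 and (14) give $|w_{\rm DG}|\le w_{\rm DG}(z_*)$ at all nodes. The control is therefore optimal if $w_{\rm DG}(z_*)=\alpha$, that is, if

$$
b=\frac{(G,g_{z_*}^{\rm DG})-\alpha}{\|g_{z_*}^{\rm DG}\|^2}.\tag{24}
$$

By (11), this number tends to $c\in(0,1)$. It thus lies in $(0,1]$ on all sufficiently fine grids. ∎

## 5 Consequences for Computations

The source identification experiment in [8] uses $q=4/3$, $h=1/4$ and $\tau=1/8$. There $\sqrt\tau/h=\sqrt2$, and the control region contains only three spatial nodes. A single Dirac measure on this grid is consistent with our estimates. By Theorem 2, the solution of $(P_\sigma)$ cannot keep this form under refinement with $\tau=h/2$, for any $q\in(1,2]$ and any fixed $\alpha<\bar\alpha$.

For $q=2$, Theorem 1 separates the two couplings used in [8]. The number of Dirac measures stays bounded for $\tau=h^2/2$ and grows like $h^{-1/2}$ for $\tau=h/2$.

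The two methods also differ in total variation. For $q=2$ and $\tau=h/2$, Theorem 2 gives

$$
\liminf_{h\to0}\|\bar u_\sigma-\bar u\|_{\mathcal M}\ge\|\bar u\|_{\mathcal M},
$$

although the source is a grid point. It is noted in [8] that a discontinuous Galerkin coefficient can be read as a Dirac measure placed in its time interval. If the left endpoint is chosen, (24) shows that the resulting control converges to $\bar u$ in total variation.

Our theorems concern $(P_\sigma)$ and $(P_{\rm DG})$ with an exactly integrated tracking term. The implementation in [8] also samples $y_{\rm d}$ and uses mass lumping, and we have not analyzed these modifications. The two-sided count and the one-coefficient property are proved only for $q=2$ and a nodal source at the midpoint. Their extension to other exponents, source positions and dimensions remains open.
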